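# The minimax simulation cost of distance-based approximate Bayesian computation with slow and fast summary statistics

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

*Approximate Bayesian computation* (ABC) replaces evaluations of a likelihood by calls to a simulator. A parameter value is proposed, a data set is simulated from it, and the value is judged by the distance between simulated and observed summary statistics. The accept/reject algorithm (Pritchard et al., 1999) keeps the values whose distance is below a tolerance. Markov chain and sequential versions (Marjoram et al., 2003; Sisson et al., 2007) use past distances to improve the proposals, and Gutmann and Corander (2016) fit a statistical model to the distances. We call all such methods *distance-based*: one distance is all that they retain from each simulation.

The large-sample behaviour of ABC was described by Frazier et al. (2018) and Li and Fearnhead (2018). Lawless, Robert, Rousseau and Ryder (2023) allow $k_0$ of the statistics to converge more slowly than the tolerance $\epsilon_n$, or not at all. They obtain the limiting shape of the ABC posterior, and an acceptance probability of order $L_n\epsilon_n^d$. Here $d$ is the dimension of the parameter, and $L_n$ typically contains one vanishing factor for each slow statistic. Their analysis covers the accept/reject algorithm only.

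The factor $\epsilon_n^d$ comes from proposing from the prior. The factor $L_n$ is present even when the true parameter is proposed, so any sampler that waits for an acceptance must pay it. Prangle et al. (2018) make the corresponding observation at fixed sample size, and Barber et al. (2015) give the exact cost of the accept/reject algorithm in that setting. These arguments say nothing about methods that learn from rejected simulations.

In this work we bound the number of simulations that *any* distance-based algorithm needs to produce one draw from the ABC posterior, up to a fixed error in total variation. The bounds are minimax over Hölder classes in which the fast statistics identify the parameter and the slow statistics have a density. The rates and smoothness indices are known. Our lower and upper bounds agree up to constants and an additive logarithm, which is negligible if at least one statistic does not converge. When that logarithm is negligible, they show the following.

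- If the limit of the fast statistics is only known to be Lipschitz and $k_0\le3$, the cost is of order $1/L_n$. No distance-based method removes the factor found by Lawless et al.
- If $k_0\ge4$, or if that limit is smoother, the cost is $o(1/L_n)$, and we find its exact order. The ABC posterior can then be sampled although, with high probability, no simulation falls within the tolerance.
- If the slow statistics are ancillary, and remain slow at a scale set by the smoothness, only the four slowest of them affect the cost, apart from a logarithm involving the fifth.

Two older subjects supply ideas. The first is the estimation of the endpoint of a distribution. The change of regime at tail exponent two, its logarithm, and the rates for a single endpoint are classical (Woodroofe, 1972; Ibragimov and Has'minskii, 1981; Hall, 1982), as is extrapolation from order statistics (Falk, 1995). Hall and Van Keilegom (2009) and Jirak et al. (2014) treat regression with one-sided errors under a non-adaptive design. Like us, Jirak et al. perturb the error law in a lower bound. The second subject is the search for the minimum of a smooth function under regular noise (Chen, 1988; Polyak and Tsybakov, 1990), from which we take local perturbations and local polynomial fits. To our knowledge, the resulting bounds for ABC are new. They require endpoint bounds that are uniform over arbitrarily different rates, and a way to turn endpoint estimates into posterior draws.

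Section 2 gives the set-up and assumptions, and Section 3 states the main bounds. Section 4 treats ancillary statistics, and Section 5 specialises the results to statistics that do not converge. Section 6 discusses their scope. All proofs are in the appendix.

## 2 Background

We observe data $y$ and can simulate $z\sim P_\theta$ for any $\theta\in\mathbb R^d$. The summary statistic takes values in $\mathbb R^k$ and is written

$$\eta(z)=b(\theta)+D^{-1}Z,\qquad D=\operatorname{diag}(v_1,\dots,v_k),\qquad 1\le v_1\le\dots\le v_k .$$

The rates $v_j$ and the tolerance $\epsilon$ depend on the sample size $n$, which we usually suppress. Fix $k_0$ with $1\le k_0\le k-d$, and put $v=v_{k_0}$ and $v_+=v_{k_0+1}$. We work throughout in the regime of Lawless et al. (2023):

$$v\epsilon\to0,\qquad v_+\epsilon\to\infty. \tag{1}$$

Subscripts $(1)$ and $(2)$ denote the first $k_0$ (slow) and the remaining (fast) coordinates. The corresponding blocks of $D$ are $D_1$ and $D_2$. Set

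$$L(r)=\prod_{j\le k_0}\min(1,v_jr),\qquad L_n=L(\epsilon).$$

Let $\rho=\|\eta(z)-\eta(y)\|$ be the Euclidean distance. The prior density $\pi$ is fixed, bounded, and bounded away from zero on the ball $B(0,2)$. The ABC posterior is $\pi_\epsilon(\theta)\propto\pi(\theta)P_\theta(\rho\le\epsilon)$. We consider every procedure of the following form.

> **Algorithm 1: a distance-based algorithm with budget $N$**
>
> For $i=1,\dots,N$:
> 1. Choose a parameter value by any randomised rule based on the past.
> 2. Simulate a fresh data set at that value, and record only its distance $\rho_i$.
>
> Return any randomised function $\hat\theta$ of the record.

For $\beta>0$, let $\|f\|_{C^\beta}$ be the largest of the suprema of the derivatives of order less than $\beta$ and the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of those of order $\lceil\beta\rceil-1$. We write $|f|_{C^\beta}$ when the supremum of $f$ itself is omitted. In particular, $|f|_{C^1}$ is the Lipschitz constant.

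Fix $s\ge1$, $\beta>0$ and $M\ge1$. Fix also a constant $K$, large enough in terms of $d,k,s,\beta,M$.

**Assumption 1.** The map $b$ is $K$-Lipschitz, $|b_{(2)}|_{C^s}\le K$, and $\|b_{(2)}(\theta)-b_{(2)}(\theta')\|\ge\|\theta-\theta'\|/K$ for all $\theta,\theta'$.

**Assumption 2.** Under each $P_\theta$, the vector $Z_{(1)}$ has a density $\gamma_\theta$ with $\|\gamma_\theta\|_{C^\beta}\le K$ and $\gamma_\theta(x)\le Ke^{-\|x\|}$. Moreover $\gamma_\theta(x)\ge1/K$ for $\|x\|\le M+3$.

**Assumption 3.** For each $\theta$, $E_\theta(\|Z_{(2)}\|^{k+1}\mid Z_{(1)})\le K$.

**Assumption 4.** The true value satisfies $\|\theta_0\|\le1$, and $Z^0=D(\eta(y)-b(\theta_0))$ satisfies $\|Z^0\|\le M$.

A *problem* consists of a simulator, a true value and an observed summary. Let $\mathcal F_n$ be the class of problems satisfying Assumptions 1–4. An algorithm may depend on $\eta(y)$, $\pi$, $\epsilon$, the rates and the constants above. It does not know $b$ or the law of $Z$. Probabilities refer to the simulations and the algorithm, with $y$ held fixed.

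The *simulation cost* $\mathcal N_n(\alpha)$ is the least budget for which some distance-based algorithm satisfies

$$\sup_{\mathcal F_n}\ \|\operatorname{Law}(\hat\theta)-\pi_\epsilon\|_{\rm TV}\le\alpha .$$

**Remark 1.** A minimax statement needs uniform conditions, so ours differ from those of Lawless et al., and neither set contains the other. Assumption 1 is a global form of their Lipschitz and rank conditions. Assumption 2 replaces their small-ball condition and lets the density depend freely on $\theta$. Assumption 3 replaces their two tail conditions. Assumption 4 is the high-probability event on which their proofs are carried out.

**Example 1.** Let the observations be independent $\mathcal N(\theta,1)$, and let $\eta_j$ be the mean of the $j$th of $k$ disjoint blocks, of size $v_j^2$. Then $b_j(\theta)=\theta$ and $Z$ is standard Gaussian, so Assumptions 1–3 hold for every $s$ and $\beta$. A block of size one gives a statistic that does not converge. A difference of two block means gives an ancillary statistic.

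## 3 Main theorems

For $0<x\le1/v$, define

$$\Lambda(x)=\frac1{L(x)}\times\begin{cases}1,&k_0\le3,\\[2pt] 1/\log\{e/(vx)\},&k_0=4,\\[2pt] (vx)^{\beta(k_0-4)/(\beta+2)},&k_0\ge5.\end{cases} \tag{2}$$

We evaluate this function at an *effective tolerance* $\tilde\epsilon$, given by

$$h=\min(\epsilon^{1/s},1/v),\qquad \tilde\epsilon=\sqrt{\epsilon h}. \tag{3}$$

If $s=1$ then $\tilde\epsilon=\epsilon$ for large $n$. If $s>1$ then $\tilde\epsilon/\epsilon\to\infty$.

Our first result is the lower bound. It applies already to the task of locating $\theta_0$ as accurately as the ABC posterior does.

**Theorem 3.1.** Assume (1), and let $R>0$. There is a constant $C$ such that, for large $n$, every distance-based algorithm with budget $N$ satisfies

$$\sup_{\mathcal F_n}P(\|\hat\theta-\theta_0\|>R\epsilon)\ \ge\ \frac12-C\sqrt{\frac N{\Lambda(\tilde\epsilon)}}.$$

For each $\alpha<1/2$ there is $c>0$ such that $\mathcal N_n(\alpha)\ge c\,\Lambda(\tilde\epsilon)$ for large $n$.

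Our second result is a matching algorithm.

**Theorem 3.2.** Assume (1). For each $\alpha>0$ there is a constant $C$ such that, for large $n$,

$$\mathcal N_n(\alpha)\le C\{\Lambda(\tilde\epsilon)+\log v_1\}.$$

Since $\Lambda(\tilde\epsilon)\ge1/(v\tilde\epsilon)\ge(v\epsilon)^{-1/2}$, the logarithm is negligible if $v_1$ is bounded, or if the rates and the tolerance are powers of $n$. In these cases, for $0<\alpha<1/2$,

$$\mathcal N_n(\alpha)\asymp\Lambda(\tilde\epsilon).$$

By (2), this is of order $1/L_n$ when $s=1$ and $k_0\le3$, and is $o(1/L_n)$ otherwise. The dimension $d$ enters only through the constants.

The threshold at four has a simple explanation. Near $\theta_0$, the squared distance is essentially $\|b_{(2)}(\theta)-b_{(2)}(\theta_0)\|^2$ plus a positive error whose density behaves like $t^{k_0/2-1}$ at zero. For $k_0\le3$, the information about a shift of this law sits in the very smallest distances, which are the ones ABC accepts. For $k_0\ge5$, most of it sits in distances that ABC rejects. For $k_0=4$, it is spread evenly over dyadic scales.

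Smoothness helps for a different reason. Moving $\theta_0$ by $\epsilon$ changes the squared distance by about $\epsilon h=\tilde\epsilon^2$ at parameter values a distance $h$ away. It therefore pays to simulate outside the region where the ABC posterior concentrates, and to interpolate.

## 4 Ancillary slow statistics

For $k_0\ge5$, the hard problems in Theorem 3.1 use a slight dependence of the slow statistics on $\theta$ to conceal a change in the fast ones. We now remove this possibility.

Let $\mathcal N^{\rm anc}_n(\alpha)$ be the simulation cost over those problems in $\mathcal F_n$ for which the law of $\eta_{(1)}(z)$ does not depend on $\theta$. That law is still unknown. Put $\Lambda^{\rm anc}=\Lambda$ if $k_0\le4$, and

$$\Lambda^{\rm anc}(x)=\frac1{v_1v_2v_3v_4\,x^4\,\log(ev_5/v_4)}\qquad\text{if }k_0\ge5 .$$

**Theorem 4.1.** Assume (1) and $v\epsilon^{1/s}\le1$. For each $0<\alpha<1/2$ there are $c,C>0$ such that, for large $n$,

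$$c\,\Lambda^{\rm anc}(\tilde\epsilon)\le\mathcal N_n^{\rm anc}(\alpha)\le C\{\Lambda^{\rm anc}(\tilde\epsilon)+\log v_1\}.$$

The lower bound holds even if it is known that $b_{(1)}=0$ and that $Z$ is standard Gaussian, and for every prescribed $Z^0$ with $\|Z^0\|\le M$.

The condition $v\epsilon^{1/s}\le1$ holds for large $n$ if $s=1$ or if the slow statistics do not converge. Each slow statistic reduces the acceptance probability by a further factor $v_j\epsilon$. By contrast, ancillary statistics after the fifth change the optimal cost by at most a constant factor.

## 5 Statistics that do not converge

Take $v_1=\dots=v_{k_0}=1$, as in the first experiment of Lawless et al., and take Lipschitz densities, $\beta=1$. The accept/reject algorithm needs of order $\epsilon^{-d-k_0}$ simulations per draw. Any algorithm that waits for an acceptance needs at least of order $\epsilon^{-k_0}$. Our theorems give the following exact orders for the best distance-based algorithm.

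| | $k_0\le3$ | $k_0=4$ | $k_0\ge5$ | $k_0\ge5$, ancillary |
|---|---|---|---|---|
| $s=1$ | $\epsilon^{-k_0}$ | $\epsilon^{-4}/\log(1/\epsilon)$ | $\epsilon^{-2(k_0+2)/3}$ | $\epsilon^{-4}$ |
| $s=2$ | $\epsilon^{-3k_0/4}$ | $\epsilon^{-3}/\log(1/\epsilon)$ | $\epsilon^{-(k_0+2)/2}$ | $\epsilon^{-3}$ |

For comparison, the oracle regression correction of Lawless et al. reaches accuracy $\epsilon$ from tolerance $\sqrt\epsilon$, at a cost of order $\epsilon^{-(d+k_0)/2}$ per draw. When $d=1$ and $k_0\ge3$, Theorem 3.1 with $s=2$ shows that no distance-based algorithm matches this over $\mathcal F_n$, however well it adapts its proposals.

## 6 Discussion

We have determined how far the cost $1/(L_n\epsilon^d)$ can be reduced by changing the algorithm while keeping the distance. The factor $\epsilon^{-d}$ can always be removed, at an additive price of $\log v_1$. The factor $1/L_n$ is intrinsic only for Lipschitz limits with at most three slow statistics. We have not determined whether the term $\log v_1$ is needed in the extreme cases where it dominates.

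The restriction to one fixed distance is essential. Regression corrections, reweighting or removal of statistics, and methods that control the random inputs of the simulator fall outside Algorithm 1. Our lower bound measures the cost of doing without them.

The bounds are worst-case statements, and the hard problems depend on $n$. They are Gaussian location models for Theorem 4.1, and for Theorem 3.1 when $k_0\le4$ and $v\epsilon^{1/s}\le1$. In the remaining cases they use the freedom of $\gamma_\theta$ to vary with $\theta$, and they are tailored to the observed summary. Our algorithm uses the rates and the smoothness indices, and adaptation to these remains open.

## References

Barber, S., J. Voss and M. Webster (2015). The rate of convergence for approximate Bayesian computation. *Electron. J. Stat.* 9, 80–105.

Bobkov, S. and M. Ledoux (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107, 383–400.

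Chen, H. (1988). Lower rate of convergence for locating a maximum of a function. *Ann. Statist.* 16, 1330–1334.

Falk, M. (1995). Some best parameter estimates for distributions with finite endpoint. *Statistics* 27, 115–125.

Frazier, D. T., G. M. Martin, C. P. Robert and J. Rousseau (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* 105, 593–607.

Gutmann, M. U. and J. Corander (2016). Bayesian optimization for likelihood-free inference of simulator-based statistical models. *J. Mach. Learn. Res.* 17(125), 1–47.

Hall, P. (1982). On estimating the endpoint of a distribution. *Ann. Statist.* 10, 556–568.

Hall, P. and I. Van Keilegom (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15, 614–633.

Ibragimov, I. A. and R. Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jirak, M., A. Meister and M. Reiß (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42, 1970–2002.

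Lawless, C., C. P. Robert, J. Rousseau and R. J. Ryder (2023). Asymptotics of approximate Bayesian computation when summary statistics converge at heterogeneous rates. arXiv:2311.10080.

Li, W. and P. Fearnhead (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika* 105, 285–299.

Marjoram, P., J. Molitor, V. Plagnol and S. Tavaré (2003). Markov chain Monte Carlo without likelihoods. *Proc. Natl. Acad. Sci. USA* 100, 15324–15328.

Polyak, B. T. and A. B. Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* 26, 126–133.

Prangle, D., R. G. Everitt and T. Kypraios (2018). A rare event approach to high-dimensional approximate Bayesian computation. *Stat. Comput.* 28, 819–834.

Pritchard, J. K., M. T. Seielstad, A. Perez-Lezaun and M. W. Feldman (1999). Population growth of human Y chromosomes: a study of Y chromosome microsatellites. *Mol. Biol. Evol.* 16, 1791–1798.

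Sisson, S. A., Y. Fan and M. M. Tanaka (2007). Sequential Monte Carlo without likelihoods. *Proc. Natl. Acad. Sci. USA* 104, 1760–1765.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* 43, 113–122.

## 7 Appendix

### 7.1 Statements of lemmas

Throughout, $n$ is large. The constants $c,C>0$ do not depend on $n$ or on the problem, and $o(1)$ terms are uniform over $\mathcal F_n$. We write $H^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance, which is jointly convex, and $\varphi$ for the standard normal density.

Put $a=k_0/2$ and $q=(k+1)/2$, so that $q>\max(a,1)$. Define

$$g(\theta)=\|b_{(2)}(\theta)-b_{(2)}(\theta_0)\|^2,\qquad m_\theta=D_1(\eta_{(1)}(y)-b_{(1)}(\theta)),\qquad \ell(\theta)=\gamma_\theta(m_\theta).$$

If $\|\theta-\theta_0\|\le1/(Kv)$, then $\|m_\theta\|\le M+1$ and $1/K\le\ell(\theta)\le K$.

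With $X=Z_{(1)}-m_\theta$ and $W=D_2^{-1}(Z_{(2)}-Z^0_{(2)})$, we have

$$\rho^2=g(\theta)+\xi+\zeta,\qquad \xi=\|D_1^{-1}X\|^2,\qquad \zeta=2\langle b_{(2)}(\theta)-b_{(2)}(\theta_0),W\rangle+\|W\|^2,$$

and $\rho^2\ge\xi$. Assumption 3 gives

$$E_\theta(|\zeta|^q\mid X)^{1/q}\le C\big(\|\theta-\theta_0\|/v_++v_+^{-2}\big). \tag{4}$$

In polar coordinates, with $\mathbb S$ the unit sphere of $\mathbb R^{k_0}$, the density of $\xi$ is

$$f(t)=\tfrac12\,v_1\cdots v_{k_0}\,t^{a-1}\int_{\mathbb S}\gamma_\theta(m_\theta+\sqrt t\,D_1u)\,du. \tag{5}$$

The event $\xi\le r^2$ confines each $X_j$ to $[-v_jr,v_jr]$, and $\gamma_\theta(x)\le K\prod_je^{-|x_j|/k}$. Hence, for all $\theta$ and $r$,

$$P_\theta(\rho\le r)\le P_\theta(\xi\le r^2)\le CL(r). \tag{6}$$

Finally, $\Lambda$ is decreasing and $2\Lambda(x)\le\Lambda(x/2)\le2^{k_0}\Lambda(x)$. The same holds for $\Lambda^{\rm anc}$.

**Lemma 7.1.** Let $\epsilon\le r\le1$.

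(a) If $\|\theta-\theta_0\|\le r/(4K)$, then $P_\theta(\rho\le r)\ge cL(r)$.

(b) If $\|\theta-\theta_0\|\ge2Kr$, then $P_\theta(\rho\le r)\le CL(r)(v_+\|\theta-\theta_0\|)^{-k-1}$.

(c) Let $V$ be the volume of the unit ball of $\mathbb R^{k_0}$. If $r\le1/v$ and $\|\theta-\theta_0\|\le4K\epsilon$, then
$$P_\theta(\rho\le r)=VL(r)\big\{\ell(\theta)(1-g(\theta)/r^2)_+^a+O((vr)^{\min(\beta,1)})+o(1)\big\}.$$

(d) The ABC posterior gives mass $o(1)$ to $\{\|\theta-\theta_0\|>2K\epsilon\}$.

**Lemma 7.2.** Let $I(x)=x^4\int_x^\infty L(r)r^{-5}\,dr$. If $Z_{(1)}$ is standard Gaussian and $\|m_\theta\|\le M$, then
$$H^2(\xi,\xi+\Delta)\le CI(|\Delta|^{1/2})\qquad\text{for all }\Delta\ne0.$$
The function $I$ is nondecreasing, $I(\lambda x)\le\lambda^4I(x)$ for $\lambda\ge1$, and $I(x)\le C/\Lambda^{\rm anc}(x)$ for $x\le1/v$.

The next lemma conceals most of a shift by changing the law of a single slow statistic.

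**Lemma 7.3.** Let $k_0\ge5$. There are $\tau_0,C>0$, depending only on $k_0$ and $\beta$, with the following property. For $0<\tau\le\tau_0$ there is a measurable family of densities $(\varphi_\sigma)_{|\sigma|\le\tau}$ on $\mathbb R$ such that
$$\varphi_0=\varphi,\qquad\varphi/2\le\varphi_\sigma\le2\varphi,\qquad\|\varphi_\sigma\|_{C^\beta}\le C,$$
and
$$H^2\big(\sigma+Y_\sigma^2+\xi',\ Y_0^2+\xi'\big)\le C\,L(1/v)\,\tau^{(2\beta+k_0)/(\beta+2)}=\frac C{\Lambda(\sqrt\tau/v)}.$$
Here $Y_\sigma\sim\varphi_\sigma$ and $\xi'=\sum_{j<k_0}(v/v_j)^2Z_j^2$, where the $Z_j$ are standard normal and all variables are independent.

**Lemma 7.4.** There are $c_0,C_0>0$ such that the following holds whenever $0<v^2\Delta\le c_0$. From the distances of at most $C_0\Lambda(\sqrt\Delta)$ simulations at $\theta$, on average, one can compute an estimate that is within $C_0\Delta$ of $g(\theta)$ with probability at least $3/4$, provided that
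$$\|\theta-\theta_0\|\le1/(Kv)\qquad\text{and}\qquad\|\theta-\theta_0\|/v_++v_+^{-2}\le\Delta .$$
For ancillary problems with $k_0\ge5$, the same holds with $v$, $\Lambda$ and $g(\theta)$ replaced by $\bar v=\sqrt{v_4v_5}$, $\Lambda^{\rm anc}$ and $g(\theta)+g_0$. The number $g_0$ depends on the problem and on $\Delta$, but not on $\theta$.

### 7.2 Proof of Theorem 3.1

Put $\delta=3R\epsilon$, and let $e_1$ be the first basis vector. We construct two problems, labelled 0 and 1, with the same observed summary and with true values $\theta^0=0$ and $\theta^1=\delta e_1$.

Suppose that at every $\theta$ the two laws of $\rho$ satisfy $H^2\le\omega$. Condition on the internal randomness of the algorithm, and integrate out the distances one at a time, starting from the last. The affinity $1-H^2/2$ of the two records is then at least $1-N\omega/2$, so their total variation distance is at most $\sqrt{N\omega}$. The balls $B(\theta^i,R\epsilon)$ are disjoint, so in one of the two problems

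$$P(\|\hat\theta-\theta_0\|>R\epsilon)\ge(1-\sqrt{N\omega})/2 .$$

It therefore suffices to achieve $\omega\le C/\Lambda(\tilde\epsilon)$. In each construction below, the constants needed in Assumptions 1–3 depend only on $d,k,s,\beta,M$ once $n$ is large. Both problems thus belong to $\mathcal F_n$. Vectors of $\mathbb R^d$ are padded with zeros when used as values of $b_{(2)}$.

*Case A: $h=\epsilon^{1/s}$, Gaussian noise.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $B(0,1/2)$ and vanishes outside $B(0,1)$. Let $h_1=C_\psi\delta^{1/s}$, with $C_\psi=2\max(1,\|\nabla\psi\|_\infty)$. Take $b_{(1)}=0$ and

$$b^0_{(2)}(\theta)=\theta,\qquad b^1_{(2)}(\theta)=\theta-\delta\,\psi(\theta/h_1)\,e_1 .$$

The perturbation is $\frac12$-Lipschitz and bounded in $C^s$, and $b^i(\theta^i)=0$. Let $Z$ be standard Gaussian, and let $\eta(y)=D^{-1}Z^0$ for any $Z^0$ with $\|Z^0\|\le M$.

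Given $W$, the two laws of $\rho^2$ differ by the shift

$$\Delta(\theta,W)=\|b^1_{(2)}(\theta)+W\|^2-\|b^0_{(2)}(\theta)+W\|^2 .$$

This vanishes if $\|\theta\|>h_1$. Otherwise, since $1/v_+\le\epsilon\le h$,

$$|\Delta|\le\delta(2h_1+\delta+2\|W\|)\le C\tilde\epsilon^2(1+\|Z_{(2)}\|).$$

Convexity and Lemma 7.2 give

$$H^2\le C\,E(1+\|Z_{(2)}\|)^2\,I(\tilde\epsilon)\le C/\Lambda^{\rm anc}(\tilde\epsilon). \tag{7}$$

This holds for every $k_0$, and it is the required bound when $k_0\le4$.

*Case B: $h=\epsilon^{1/s}$ and $k_0\ge5$.* Keep the same maps $b^i$. Take $\eta(y)=0$, and take $Z_{(2)}$ uniform on the unit ball. Then $\sigma=v^2\Delta(\theta,W)$ satisfies $|\sigma|\le\tau$, where $\tau=Cv^2\tilde\epsilon^2\le Cv\epsilon\to0$.

Given $Z_{(2)}$, let the slow coordinates be independent standard normals, except that $Z_{k_0}$ has density $\varphi_\sigma$ in problem 1. Assumption 2 is preserved under mixing over $Z_{(2)}$, and Assumption 3 holds because $Z_{(2)}$ is bounded. Lemma 7.3 and convexity give $H^2\le C/\Lambda(\tilde\epsilon)$.

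*Case C: $h=1/v<\epsilon^{1/s}$.* Take $b^i_{(2)}(\theta)=\theta-\theta^i$, $b_{k_0}(\theta)=\langle\theta,e_1\rangle$, and $b_j=0$ for $j<k_0$. Take $\eta(y)$, $Z_{(2)}$ and $Z_1,\dots,Z_{k_0-1}$ as in Case B. Assumption 4 holds because $v\delta\to0$.

Put $\mu=v\langle\theta,e_1\rangle$ and $Y=\mu+Z_{k_0}$, so that $v^2\xi=Y^2+\xi'$. With $\Delta$ defined as before, $\sigma=v^2\Delta$ now satisfies

$$|\sigma|\le Cv\epsilon(1+|\mu|)=Cv^2\tilde\epsilon^2(1+|\mu|).$$

It remains to choose the law of $Z_{k_0}$ given $Z_{(2)}$.

If $|\mu|\le2(M+5)$, choose it so that $Y$ is standard normal, except that $Y\sim\varphi_\sigma$ in problem 1 when $k_0\ge5$. Assumption 2 holds because $\mu$ is bounded. Lemma 7.2 for $k_0\le4$, and Lemma 7.3 for $k_0\ge5$, give $H^2\le C/\Lambda(\tilde\epsilon)$.

If $|\mu|>2(M+5)$, fix a smooth density $\gamma_*$ that is positive exactly on $(-M-4,M+4)$. For $|x|\le M+5$, put

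$$\Psi(x)=(\mu+x)\sqrt{1+\sigma/(\mu+x)^2}-\mu .$$

Since $|\mu+x|\ge|\mu|/2$, the function $\Psi(x)-x$ and each of its derivatives are $O(|\sigma|/|\mu|)=o(1)$. Give $Z_{k_0}$ the density $\gamma_*$ in problem 0, and the density $(\gamma_*\circ\Psi)\Psi'$ in problem 1. Both choices satisfy Assumption 2. In problem 1 we have $\Psi(Z_{k_0})\sim\gamma_*$ and $\sigma+Y^2=(\mu+\Psi(Z_{k_0}))^2$. The two laws of $\rho$ are therefore identical.

This proves the first claim. By Lemma 7.1(d), a sampler with total variation error at most $\alpha$ misses $B(\theta_0,2K\epsilon)$ with probability at most $\alpha+o(1)$. Taking $R=2K$ proves the second claim. ∎

### 7.3 Proof of Theorem 3.2

Let $\lambda>0$ be a small constant, to be chosen in terms of $\alpha$. Constants written $C_\lambda$ may depend on it, and the others do not. By taking a median of $O(\log(1/p))$ independent copies, we can reduce the failure probability in Lemma 7.4 to any $p$. We first bound expected costs, and impose a fixed budget at the end.

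*Step 1: coarse search.* Let $r_*$ be a power of 2 in $[c_*/(2v),c_*/v]$, where $c_*$ is a small constant. Start with centre 0. For $r=1/2,1/4,\dots,r_*$, suppose that the centre is within $2r$ of $\theta_0$. Draw $\theta$ uniformly within distance $3r$ of the centre and simulate, until $\rho\le r/(2K)$. The accepted value is the new centre.

By Lemma 7.1(a), each trial is accepted with probability at least $cL(r)$. By Lemma 7.1(b), the new centre is then farther than $r$ from $\theta_0$ with probability at most $C/(v_+r)$. These probabilities sum to $O(v/v_+)=o(1)$.

We have $L(r)=1$ for $r\ge1/v_1$, and $L(r/2)\le L(r)/2$ for $r\le1/v_1$. The expected cost is therefore at most

$$C\sum_r\frac1{L(r)}\le C\Big\{\log v_1+\frac1{L(1/v)}\Big\},$$

and $1/L(1/v)=\Lambda(1/v)\le\Lambda(\tilde\epsilon)$.

*Step 2: fine search.* Suppose that the centre is within $r$ of $\theta_0$, where $\lambda h/2<r\le r_*$. Take an $r/(4K^2)$-net, of bounded size, of the ball of radius $r$ about the centre. Estimate $g$ at each of its points to within $r^2/(16K^2)$. Lemma 7.4 applies because $c_*$ is small and $v_+r\to\infty$.

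The point with the smallest estimate has $g\le3r^2/(16K^2)$, so it is within $r/2$ of $\theta_0$. Make it the centre, halve $r$, and repeat until $r\le\lambda h/2$.

Allow failure probability $\lambda2^{-i}$ in the $i$th round counted from the end. The radius in that round is at least $2^{i-2}\lambda h$. The expected cost is thus at most $C_\lambda\sum_ii2^{-i}\Lambda(h)\le C_\lambda\Lambda(\tilde\epsilon)$.

*Step 3: reconstruction of $g$.* We construct a point $\bar\theta$, and a function $\hat g$ on $\mathcal B=B(\bar\theta,3K\epsilon)$, such that

$$\|\bar\theta-\theta_0\|\le C\lambda\epsilon,\qquad\sup_{\mathcal B}|\hat g-g|\le C\lambda\epsilon^2. \tag{8}$$

To do so we apply Lemma 7.4 with $\Delta=\lambda^2\tilde\epsilon^2$ at no more than $C_\lambda$ points, with total failure probability $\lambda$. This costs at most $C_\lambda\Lambda(\tilde\epsilon)$. All the points will be within $\max(2\lambda h,4K\epsilon)$ of $\theta_0$, so the conditions of the lemma follow from (1).

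Suppose that $s=1$, so that $h=\tilde\epsilon=\epsilon$. Let $\bar\theta$ be the current centre. Estimate $g$ on a $\lambda\epsilon$-net of $\mathcal B$ containing $\bar\theta$. Subtract the estimate at $\bar\theta$, and extend to $\mathcal B$ by nearest neighbours. Since $g$ is $C\epsilon$-Lipschitz on $\mathcal B$ and $g(\bar\theta)\le K^2\lambda^2\epsilon^2$, we obtain (8).

Suppose that $s>1$. Let $U$ be the closed ball of radius $r=\lambda h$ about the current centre. Let $G$ be the squared norm of the Taylor polynomial of $b_{(2)}-b_{(2)}(\theta_0)$ at $\theta_0$, of degree $\lceil s\rceil-1$. Since $r\to0$, Assumption 1 gives, on $U$,

$$|g(\theta)-G(\theta)|\le C\|\theta-\theta_0\|^{s+1},\qquad G(\theta)\ge\frac{\|\theta-\theta_0\|^2}{4K^2},\qquad G(\theta_0)=0 .$$

Fix a unisolvent set in the unit ball for polynomials of degree at most $2(\lceil s\rceil-1)$, and rescale it to $U$. Estimate $g$ at these nodes, and let $\hat G$ be the interpolating polynomial.

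At the nodes, $\mathcal E=\hat G-G$ is within $C(\Delta+r^{s+1})\le C\lambda\epsilon r$ of a constant. Equivalence of norms on polynomials gives $\|\nabla\mathcal E\|\le C\lambda\epsilon$ on $U$. Let $\bar\theta$ minimise $\hat G$ over $U$. Then

$$\frac{\|\bar\theta-\theta_0\|^2}{4K^2}\le G(\bar\theta)\le\mathcal E(\theta_0)-\mathcal E(\bar\theta)\le C\lambda\epsilon\|\bar\theta-\theta_0\| .$$

This proves the first part of (8), and shows that $G(\bar\theta)\le C\lambda^2\epsilon^2$. Since $h/\epsilon\to\infty$, we have $\mathcal B\subset U$. Put $\hat g=\hat G-\hat G(\bar\theta)$. On $\mathcal B$,

$$\hat g-g=(G-g)-G(\bar\theta)+\mathcal E-\mathcal E(\bar\theta)=O(\epsilon^{s+1}+\lambda\epsilon^2),$$

which proves the second part.

*Step 4: sampling.* Propose $\theta$ from the density proportional to $\pi(1-\hat g/\epsilon^2)_+^a$ on $\mathcal B$. Accept it if a fresh simulation has $\rho\le\lambda/v$, and return the first accepted value. This much larger tolerance supplies the unknown factor $\ell(\theta)$.

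For small $\lambda$ we have $B(\theta_0,2K\epsilon)\subset\mathcal B\subset B(\theta_0,4K\epsilon)$. By Lemma 7.1(c), the acceptance probability at $\theta\in\mathcal B$ is

$$VL(\lambda/v)\{\ell(\theta)+O(\lambda^{\min(\beta,1)})+o(1)\}.$$

The expected cost is therefore at most $C_\lambda/L(1/v)\le C_\lambda\Lambda(\tilde\epsilon)$. By (8), the output has density on $\mathcal B$ proportional to

$$\pi\,\big\{\ell\,(1-g/\epsilon^2)_+^a+O(\lambda^{\min(\beta,1/2)})+o(1)\big\}.$$

By Lemma 7.1(c) and (d), $\pi_\epsilon$ has the same form on $\mathcal B$, and has mass $o(1)$ elsewhere. The main term has integral at least $c\epsilon^d$, and $\mathcal B$ has volume at most $C\epsilon^d$. The two laws are thus within $C\lambda^{\min(\beta,1/2)}+o(1)$ in total variation.

*Budget.* The probability that some round fails is at most $2\lambda+o(1)$. The expected number of simulations, counted until termination or the end of the first failed round, is at most $C_\lambda\{\Lambda(\tilde\epsilon)+\log v_1\}$. Stop the algorithm, with an arbitrary output, once it has used $1/\lambda$ times this number. By Markov's inequality this adds at most $\lambda$ to the error. A small enough $\lambda$ makes the total error at most $\alpha$. ∎

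### 7.4 Proof of Theorem 4.1

Here $h=\epsilon^{1/s}$. The problems of Case A in Section 7.2 are Gaussian and ancillary, and $Z^0$ was arbitrary. The lower bound therefore follows from (7) and Lemma 7.1(d), as before. For $k_0\le4$, the upper bound is Theorem 3.2.

Let $k_0\ge5$. Define $r_*$ in Step 1 with $\bar v$ in place of $v$. That step then costs at most $C\{\log v_1+1/L(1/\bar v)\}$. Since $\tilde\epsilon\le1/v_5$,

$$\frac{1/L(1/\bar v)}{\Lambda^{\rm anc}(\tilde\epsilon)}=(\bar v\tilde\epsilon)^4\log\frac{ev_5}{v_4}\le\Big(\frac{v_4}{v_5}\Big)^2\log\frac{ev_5}{v_4}\le1 .$$

Steps 2 and 3 are unaffected when a common constant is added to all the estimates in a round. They can thus use the ancillary part of Lemma 7.4, at cost $C_\lambda\Lambda^{\rm anc}(\tilde\epsilon)$.

Finally, $v_1\cdots v_{k_0}\ell(\theta)$ is the continuous density of $\eta_{(1)}(z)$ at $\eta_{(1)}(y)$, so $\ell$ is constant. In Step 4 we may therefore return the first proposal without simulating. ∎

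### 7.5 Proof of Lemma 7.1

(a) By Assumption 2, the event that $|Z_j-Z_j^0|\le\min(1,v_jr)/(4k)$ for all $j\le k_0$ has probability at least $cL(r)$. Given this event, $\|W\|\le r/4$ with probability at least $1/2$, by Assumption 3 and (1). Since also $\|b(\theta)-b(\theta_0)\|\le r/4$, these events imply $\rho\le r$.

(b) The event $\rho\le r$ forces both $\xi\le r^2$ and $\|W\|\ge\|\theta-\theta_0\|/(2K)$. Apply (6), and Markov's inequality conditionally on $Z_{(1)}$.

(c) Integrating (5) gives the stated expansion for $P_\theta(\xi\le r^2-g)$. Let $0<\lambda<1$. If exactly one of the events $\{\rho\le r\}$ and $\{\xi\le r^2-g\}$ occurs, then $\xi\le r^2$, and either $|\xi-r^2+g|\le\lambda r^2$ or $|\zeta|>\lambda r^2$. By (4), (5) and (6), this has probability at most

$$CL(r)\{\lambda^{1/2}+(\lambda v_+\epsilon)^{-1}\}.$$

Take $\lambda=(v_+\epsilon)^{-1/2}$.

(d) By (a), the normalising constant of $\pi_\epsilon$ is at least $cL_n\epsilon^d$. By (b), and since $k+1>d$, the region in question contributes at most $CL_n\epsilon^d(v_+\epsilon)^{-k-1}$. ∎

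### 7.6 Proof of Lemma 7.2

We have $I(x)=\int_1^\infty L(ux)u^{-5}du$, so $I$ is nondecreasing and $I\ge L/4$. The inequality $I(\lambda x)\le\lambda^4I(x)$ is immediate from the definition.

By symmetry we may take $\Delta>0$. In the Hellinger integral, the region $t\le2\Delta$ contributes at most $2P(\xi\le2\Delta)\le CI(\sqrt\Delta)$. By the Cauchy–Schwarz inequality, the rest contributes at most $\frac14\Delta^2\int_\Delta^\infty f'^2/f$.

Differentiating (5) gives $tf'(t)=f(t)E(S\mid\xi=t)$, where $S=a-1-\frac12\langle X,X+m_\theta\rangle$. Therefore

$$\int_\Delta^\infty\frac{f'^2}f\le E(S^2\xi^{-2};\,\xi>\Delta)\le4\int_{\sqrt\Delta}^\infty E(S^2;\,\xi\le r^2)\,r^{-5}dr .$$

The product of $S^2$ and the Gaussian density is at most $C\prod_je^{-|x_j|}$. As in (6), it follows that $E(S^2;\xi\le r^2)\le CL(r)$. This proves the Hellinger bound.

Now let $x\le1/v$ and $r\ge x$. We have

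$$L(r)\le\begin{cases}L(x)(r/x)^3,&k_0\le3,\\ v_1v_2v_3v_4\,r^4\min\{1,(v_4r)^{-1}\},&k_0=4,\\ v_1v_2v_3v_4\,r^4\min\{v_5r,\,1,\,(v_4r)^{-1}\},&k_0\ge5.\end{cases}$$

Integrating against $x^4r^{-5}dr$ gives $I(x)\le C/\Lambda^{\rm anc}(x)$ in each case. ∎

### 7.7 Proof of Lemma 7.3

*Construction.* Let $\bar t=\tau^{2/(\beta+2)}$, so that $\tau/\bar t=\bar t^{\beta/2}$. For small $\tau_0$ we have $\bar t\le1/6$ and $\tau\le\bar t/4$. In this proof, $f(t)=(2\pi t)^{-1/2}e^{-t/2}\mathbf 1_{t>0}$ denotes the density of $Y_0^2$.

Fix a smooth $\psi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Fix also smooth functions $\psi_0,\dots,\psi_{k_0-1}$, supported in $(1,2)$, with $\int x^j\psi_i(x)\,dx=\mathbf 1_{i=j}$ for $0\le j<k_0$. Define

$$u(t)=f(t)\psi(t/\bar t)-\bar t^{-1/2}\sum_ic_i\psi_i(t/\bar t),\qquad c_i=\bar t^{1/2}\int x^if(\bar tx)\psi(x)\,dx=O(1).$$

Then

$$|u(t)|\le Ct^{-1/2}\mathbf 1_{0<t\le2\bar t},\qquad\int t^ju(t)\,dt=0\quad(0\le j<k_0). \tag{9}$$

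The function $w=f-u$ is smooth, vanishes for $t\le\bar t$, and satisfies $|w^{(i)}(t)|\le C_i(1+t^{-i})f(t)$. Set

$$\varphi_\sigma(x)=\varphi(x)+|x|\{w(x^2+\sigma)-w(x^2)\}.$$

The added term has integral zero, vanishes for $x^2\le\bar t/2$, and is bounded by $C(\tau/\bar t)\varphi(x)$. Hence $\varphi_\sigma$ is a density between $\varphi/2$ and $2\varphi$ when $\tau_0$ is small.

On its support, the $i$th derivative of the added term is $O(\tau|x|^{-2-i})=O(\bar t^{(\beta-i)/2})$. These bounds are $O(1)$ for $i<\beta$. Interpolating between $i=\lceil\beta\rceil-1$ and $i=\lceil\beta\rceil$ bounds the Hölder constant, so $\|\varphi_\sigma\|_{C^\beta}\le C$.

The density of $Y_\sigma^2$ is $u(t)+w(t+\sigma)$. That of $\sigma+Y_\sigma^2$ is therefore

$$f(t)+u(t-\sigma)-u(t). \tag{10}$$

*Reduction to one scale.* In polar coordinates, $\xi'=\lambda\chi^2_{k_0-1}$. Here $\lambda=\sum_{j<k_0}(v/v_j)^2U_j^2\ge1$, and $U$ is uniform on the sphere and independent of the chi-squared variable. Put $A_\lambda=\lambda^{-(k_0-1)/2}$. The formula for the volume of an ellipsoid gives

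$$EA_\lambda=\prod_{j<k_0}(v_j/v)=L(1/v).$$

Also $\tau^2\bar t^{a-2}=\tau^{(2\beta+k_0)/(\beta+2)}$. By convexity, it suffices to prove that $H^2\le CA_\lambda\tau^2\bar t^{a-2}$ for each fixed $\lambda\ge1$.

*Hellinger bound.* Given $\lambda$, the density of $\xi'$ is $\kappa(t)=cA_\lambda t^{a-3/2}e^{-t/(2\lambda)}$. It satisfies $|\kappa^{(i)}(t)|\le C_i\min(t,\lambda)^{-i}\kappa(t)$. By (10), the two densities to be compared are

$$p=f*\kappa,\qquad p_\sigma=p+G(\cdot-\sigma)-G,\qquad\text{where }G=u*\kappa .$$

Restricting the convolution to $(0,\min(t/2,1))$ gives $p(t)\ge c\min(t,1)^{1/2}\kappa(t)$.

Since $a\ge5/2$, we have $G'=u*\kappa'$. The first part of (9) gives $|G'(t)|\le CA_\lambda t^{a-2}$ for $t\le1$. A Taylor expansion of $\kappa'$, with the vanishing moments in (9), gives

$$|G'(t)|\le C\,\bar t^{k_0+1/2}\min(t,\lambda)^{-k_0-1}\kappa(t)\qquad(t\ge4\bar t).$$

Since $\varphi_\sigma\le2\varphi$, the region $t\le2\tau$ has probability at most $CA_\lambda\tau^a\le CA_\lambda\tau^2\bar t^{a-2}$ under both laws. For $t>2\tau$,

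$$(\sqrt{p_\sigma}-\sqrt p)^2(t)\le\frac{\tau^2\sup_{|x|\le\tau}G'(t+x)^2}{p(t)}\le C\tau^2\times\begin{cases}A_\lambda t^{a-3},&t\le5\bar t,\\ A_\lambda\bar t^{2k_0+1}t^{a-2k_0-4},&5\bar t<t\le1,\\ \bar t^{2k_0+1}(t^{-2k_0-2}+\lambda^{-2k_0-2})\kappa(t),&t>1.\end{cases}$$

Each of the three pieces integrates to at most $CA_\lambda\tau^2\bar t^{a-2}$. For the first we use $a>2$. For the third we use $\kappa(t)\le CA_\lambda t^{a-3/2}$, $\int\kappa=1$ and $\lambda^{-2k_0-2}\le A_\lambda$. ∎

### 7.8 Proof of Lemma 7.4

Put $\tau=v^2\Delta$ and $A=L(1/v)$. Let $f_0$, $F_0$ and $Q_0$ be the density, distribution function and quantile function of $v^2\xi$. Let $F$ and $Q$ be the distribution and quantile functions of $v^2(\xi+\zeta)$. By (5),

$$f_0(t)\le CAt^{a-1}\quad(t>0),\qquad f_0(t)\ge cAt^{a-1}\quad(0<t\le1). \tag{11}$$

We first establish three facts.

*Effect of the fast noise.* By (4) and Markov's inequality, for $t\ge\tau$,

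$$|F(t)-F_0(t)|\le C\int\min\{1,(\tau/|t-x|)^q\}f_0(x)\,dx\le CA\tau t^{a-1}.$$

The last step follows by splitting the integral at $t/2$ and $2t$, and using $q>\max(a,1)$. With the lower bound in (11), this gives

$$F(t-C_1\tau)<F_0(t)<F(t+C_1\tau)\qquad(2C_1\tau\le t\le1/2)$$

for a large constant $C_1$. Hence

$$|Q(p)-Q_0(p)|\le C_1\tau\qquad\text{whenever }2C_1\tau\le Q_0(p)\le1/2. \tag{12}$$

The lower bound in (11) was used only on $[Q_0(p)/2,1]$.

*Expansion of the quantiles.* We have $F_0(t)=At^a\int_{\|x\|\le1}\gamma_\theta(m_\theta+\sqrt t\,D_1x/v)\,dx$. In the Taylor expansion of $\gamma_\theta$, the odd terms integrate to zero. Thus $(F_0(t)/A)^{1/a}$ equals a polynomial in $t$ plus $O(t^{1+\beta/2})$. This polynomial has bounded coefficients, no constant term, and a linear coefficient bounded away from zero. Inverting the expansion gives, for $0<u\le c$,

$$Q_0(Au^a)=\sum_{l=1}^{\lceil\beta/2\rceil}c_lu^l+O(u^{1+\beta/2}),\qquad c_1\asymp1,\quad|c_l|\le C. \tag{13}$$

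*A variance bound.* Let $\Gamma_j=E_1+\dots+E_j$, where the $E_l$ are independent standard exponential variables. For every Lipschitz function $\Phi$ and all $j,J\ge1$,

$$\operatorname{Var}\sum_{i=1}^J\Phi\big(\sqrt{\Gamma_{4^ij}}\big)\le CJ\operatorname{Lip}(\Phi)^2. \tag{14}$$

To prove this we use the Poincaré inequality for independent standard exponentials: the variance of a function of the $E_l$ is at most four times the expected squared norm of its gradient (see Bobkov and Ledoux, 1997). The derivative of the sum with respect to $E_l$ is bounded by $\operatorname{Lip}(\Phi)\sum_{i:\,4^ij\ge l}\Gamma_{4^ij}^{-1/2}$. Since $E\Gamma_m^{-1}=1/(m-1)$, its $L^2$ norm is at most $C\operatorname{Lip}(\Phi)\max(l,j)^{-1/2}$. Summing the squares over $l\le4^Jj$ gives (14).

We now define the estimates. Run a Poisson number of simulations at $\theta$, with mean $\nu$, and let $T_1\le T_2\le\cdots$ be the squared distances. They can be represented jointly as

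$$T_j=g(\theta)+v^{-2}Q(\Gamma_j/\nu)\qquad\text{for all }j\text{ with }\Gamma_j<\nu .$$

If a required $T_j$ does not exist, return zero. In each case below we show that $v^2$ times the error is $O(\tau)$ with probability at least $3/4$, once $c_0$ is small.

*Case $k_0\le3$.* Take $\nu=\lambda/(A\tau^a)\asymp\Lambda(\sqrt\Delta)$, with $\lambda$ a small constant, and return $T_1$. With probability above $3/4$ we have $\Gamma_1\in[1/10,10]$. Then (11) gives $Q_0(\Gamma_1/\nu)\asymp\lambda^{-1/a}\tau$. Choose $\lambda$, and then $c_0$, so that this lies in $[2C_1\tau,1/2]$, and apply (12).

*Case $k_0=4$.* Let $\beta'=\min(\beta,2)$ and $J=\lfloor(\beta'/5)\log_2(1/\tau)\rfloor$. Take $\nu=1/(A\tau^2J)\asymp\Lambda(\sqrt\Delta)$, and return

$$\frac1J\sum_{i=1}^J\big(2T_{4^i}-T_{4^{i+1}}\big).$$

We have $\Gamma_{4^i}/\nu=Au_i^2$, where $u_i=\tau\sqrt{J\Gamma_{4^i}}$. With probability at least $9/10$, for all $1\le i\le J+1$,

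$$c\tau\sqrt J\le u_i\le C\tau\sqrt J\,2^J\le C\tau^{1-\beta'/4}.$$

Since $(1-\beta'/4)(1+\beta'/2)\ge1$, (12) and (13) then give $Q(\Gamma_{4^i}/\nu)=c_1u_i+O(\tau)$. The scaled error is therefore

$$\frac{c_1\tau}{\sqrt J}\sum_{i=1}^J\big(2\sqrt{\Gamma_{4^i}}-\sqrt{\Gamma_{4^{i+1}}}\big)+O(\tau).$$

The sum has mean $O(1)$, because $E\sqrt{\Gamma_m}=\sqrt m+O(m^{-1/2})$. It has variance $O(J)$ by (14). Chebyshev's inequality completes this case.

*Case $k_0\ge5$.* Let $\bar t=\tau^{2/(\beta+2)}$ and $j=\lceil(\bar t/\tau)^2\rceil$. Take $\nu=j/(A\bar t^a)\asymp\Lambda(\sqrt\Delta)$. Let $w_0,\dots,w_{\lceil\beta/2\rceil}$ solve the Vandermonde system

$$\sum_iw_i=1,\qquad\sum_iw_i2^{il/a}=0\quad(1\le l\le\lceil\beta/2\rceil),$$

and return $\sum_iw_iT_{2^ij}$. By Chebyshev's inequality, with probability at least $3/4$,

$$\{\Gamma_{2^ij}/(A\nu)\}^{1/a}=2^{i/a}\bar t\,\{1+O(j^{-1/2})\}=2^{i/a}\bar t+O(\tau)\qquad\text{for all }i .$$

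The weights cancel the polynomial in (13). With (12), the scaled error is $O(\tau+\bar t^{1+\beta/2})=O(\tau)$.

*Ancillary problems with $k_0\ge5$.* Rescale by $v_4$ in place of $v$. Thus $\tau=v_4^2\Delta$, $A=L(1/v_4)$, and $f_0$ is the density of $v_4^2\xi$. This density does not depend on $\theta$, so we may compute it at $\theta_0$.

Use polar coordinates in $X_1,\dots,X_4$, and integrate over $X'=(X_5,\dots,X_{k_0})$. Assumption 2 gives

$$f_0(t)\le CAt\quad(t>0),\qquad f_0(t)\ge cAt\,\min\{1,t(v_5/v_4)^2\}^{(k_0-4)/2}\quad(0<t\le1). \tag{15}$$

For the lower bound, we restricted the integral to $\|X'\|^2\le\frac12\min\{1,t(v_5/v_4)^2\}$.

By (15), there is a constant $\lambda>0$ with $2\lambda A\le F_0(1/2)$ for all such problems. Put

$$J=1+\lfloor\log_4(v_5/v_4)\rfloor,\qquad\nu=\frac1{A\tau^2J}\asymp\Lambda^{\rm anc}(\sqrt\Delta),\qquad j=\lfloor\lambda A\nu4^{-J}\rfloor,$$

and return $J^{-1}\sum_{i=1}^JT_{4^ij}$.

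The condition $\bar v^2\Delta\le c_0$ gives $\tau\le4c_04^{-J}$, so $j$ is as large as we wish when $c_0$ is small. By Chebyshev's inequality and a union bound, with probability at least $9/10$ all the levels $\Gamma_{4^ij}/\nu$ lie in $[\lambda A4^{-J},2\lambda A]$.

For $p$ in this interval,

$$1/2\ge Q_0(p)\ge c\sqrt{p/A}\ge c'2^{-J}.$$

Since $2^{-J}\ge\frac12(v_4/v_5)^2$, (15) gives $f_0(t)\ge cAt$ on $[Q_0(p)/2,1]$. The proof of (12) therefore applies with $a=2$, once $c_0$ is small.

The same bounds show that $u\mapsto Q_0(Au^2)$ has derivative $2Au/f_0(Q_0(Au^2))\le C$ on the corresponding interval. Extend it by constants to a $C$-Lipschitz function $\Phi$ on $\mathbb R$. With probability at least $9/10$, the estimate equals

$$g(\theta)+v_4^{-2}\Big\{\frac1J\sum_{i=1}^J\Phi\big(\tau\sqrt{J\Gamma_{4^ij}}\big)+O(\tau)\Big\}.$$

By (14), the average in braces has variance $O(\tau^2)$. Its mean does not depend on $\theta$, and we define $g_0$ to be $v_4^{-2}$ times that mean. Chebyshev's inequality completes the proof. ∎
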